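\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\osc}{osc}

\title{\bf A Short Proof of a Corrected, Sharp Convergence Bound for Generative Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data arrive in batches, Generative Filtering updates a posterior sample by a filtering step followed by $m_t$ steps of a Markov chain. The main theorem of Taylor, Kaplan and Betancourt bounds the resulting error by a sum over all past updates, using a coupling of two time-inhomogeneous chains. That theorem is false as stated: in a model with one binary parameter, the error is $2^{m_t}$ times the bound. We prove the corrected theorem, under unchanged hypotheses, by repeated use of one elementary inequality. The proof needs neither a coupling nor a recursion over updates, and its bound has a single term. It yields the original sum, and improves it to its last term, once the constants or the hypotheses are repaired. We also find the exact worst-case error that the original hypotheses allow.
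\end{abstract}

\section{Introduction}\label{sec:intro}

A Bayesian analysis of streaming data must revise its posterior sample whenever a new batch is observed. Filtering methods, such as Prior-Proposal-Recursive Bayes \citep[PPRB,][]{hooten2021}, do so cheaply by reusing the current sample, but repeated reuse leaves few distinct values. One remedy is to move the filtered values with a Markov chain Monte Carlo (MCMC) kernel, as in the resample-move algorithm of \citet{gilks2001}. Sequential MCMC \citep[SMCMC,][]{yang2013} relies on such moves without resampling. Tempering has recently been used to address the related problem of large shifts between successive posteriors \citep{yoo2026}.

Generative Filtering \citep{taylor2023} follows an arbitrary filtering step with parallel MCMC moves. Its main guarantee, Theorem 3.1 of that paper, is argued by adapting a coupling of \citet{yang2013}. The argument builds two doubly indexed chains with two kinds of residual distribution, identifies their marginals, and solves a recursion for the probability that they disagree. We know of no other proof and of no earlier correction.

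The technique we use instead is classical. It is the contraction argument associated with \citet{dobrushin1956}, which is also standard for particle methods \citep[e.g.,][]{giraud2012}. The closest observations are in \citet{taylor2023} itself. Their Lemma B.1 bounds the error of the filtering step for an arbitrary input distribution, and their Section 3.2 applies a contraction estimate to one update started from the exact previous posterior. Our simplification comes from noticing that an estimate for one update already controls the whole sequence. None of these results is assumed below.

In Section \ref{sec:failure} we show that the stated theorem is false, so that no proof can retain both its hypotheses and its constants. In Section \ref{sec:results} we give the corrected theorem, recover the original form of the bound, and show that the correction cannot be improved. Section \ref{sec:discussion} discusses the consequences, and Appendix \ref{sec:proofs} contains the proofs. We begin with the notation and the original statement.

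\subsection{Generative Filtering}\label{sec:setup}

Let $\pi_t=p(\bm\theta_{1:t}\mid\bm y_{1:t})$ be the posterior after $t$ batches. It is a probability measure on a measurable space $\mathcal X_t$, which may change with $t$. For probability measures $p,q$, a bounded measurable function $f$ and a Markov kernel $K$, write
\[
p(f)=\int f\,\mathrm dp,\qquad
K\circ p=\int K(x,\cdot)\,p(\mathrm dx),\qquad
\|p-q\|_1=\sup_{|f|\le1}|p(f)-q(f)|.
\]
Thus $\|p-q\|_1$ is the $L_1$ distance between densities, and $\frac12\|p-q\|_1$ is the total variation distance.

The update at time $t$ has two parts. The filtering step is a Markov kernel $P_t$ from $\mathcal X_{t-1}$ to $\mathcal X_t$. It is followed by $m_t\ge1$ steps of a transition kernel $T_t$ on $\mathcal X_t$ with $T_t\circ\pi_t=\pi_t$. Starting from an arbitrary distribution $\mu_0=\pi_0$, the output at time $t$ has distribution
\[
\mu_t=Q_t\circ\cdots\circ Q_1\circ\pi_0,\qquad\text{where } Q_t=T_t^{m_t}\circ P_t.
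\]
\citet{taylor2023} write $P_t^{S_t}$ for our $P_t$, where $S_t$ counts the iterations of the filter. Their assumption that $S_t$ is bounded is not needed for our bounds, and all our examples have $S_t=1$.

\subsection{The Stated Bound}\label{sec:stated}

The hypotheses of their Theorem 3.1 are the following, for every $t\ge1$.
\begin{enumerate}
\item (Universal ergodicity) $\sup_x\|T_t(x,\cdot)-\pi_t\|_1\le2\rho_t$, where $\rho_t\in(0,1)$.
\item (Filtering consistency) $\sup_x\|P_t(x,\cdot)-\pi_t\|_1\le2\lambda_t$, where $\lambda_t\to0$.
\end{enumerate}
We call these Conditions 1 and 2. As the distance never exceeds $2$, we take $\lambda_t\in[0,1]$ throughout. With $\epsilon_t=\rho_t^{m_t}$, the stated conclusion is
\begin{equation}\label{eq:stated}
\|\mu_t-\pi_t\|_1\le
\underbrace{\sum_{v=1}^t\left\{\prod_{u=v+1}^t\epsilon_u(1-\lambda_u)\right\}\epsilon_v\lambda_v}_{\gamma_t}
\le\sum_{v=1}^t\left\{\prod_{u=v}^t\epsilon_u\right\}\lambda_v.
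\end{equation}

\section{Failure of the Stated Bound}\label{sec:failure}

Eq.~\eqref{eq:stated} can fail even when the filter is PPRB with exact proposals from the previous posterior. Let the only parameter be $\theta\in\{0,1\}$, with prior probabilities $(1/4,3/4)$. Suppose that we observe $y_2=1$, where
\[
\Pr(y_2=1\mid\theta=0)=3/4,\qquad \Pr(y_2=1\mid\theta=1)=1/4,
\]
and that the other batches are independent of $(\theta,y_2)$. Then $\pi_1=(1/4,3/4)$, and $\pi_t=(1/2,1/2)$ for $t\ge2$. At times $t\ne2$, let both kernels draw exactly from $\pi_t$.

At time $2$, a PPRB step proposes from $\pi_1$ and accepts with probability equal to the likelihood ratio of $y_2$, truncated at one. It moves from $0$ to $1$ with probability $\frac34\cdot\frac13=\frac14$, and from $1$ to $0$ with probability $\frac14\cdot1=\frac14$. Writing $\delta_x$ for the point mass at $x$, its kernel is
\[
K(x,\cdot)=\tfrac12\delta_x+\tfrac12\pi_2.
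\]
This is an irreducible, aperiodic Metropolis-Hastings kernel for $\pi_2$. Take $P_2=T_2=K$ and $m_2=m$. Since $\|K(x,\cdot)-\pi_2\|_1=1/2$, Conditions 1 and 2 hold with $\rho_t=1/4$ for all $t$, $\lambda_2=1/4$, and $\lambda_t=0$ for $t\ne2$.

We have $\mu_1=\pi_1$ and $\|\pi_1-\pi_2\|_1=1/2$, and each of the $m+1$ applications of $K$ halves the difference from $\pi_2$. Hence
\begin{equation}\label{eq:counter}
\|\mu_2-\pi_2\|_1=\tfrac14\cdot2^{-m},\qquad\text{whereas}\qquad\gamma_2=\tfrac14\cdot4^{-m}.
\end{equation}
Both sums in Eq.~\eqref{eq:stated} equal $\gamma_2$ here. For $m=1$ the stated theorem therefore asserts that $1/8\le1/16$. The ratio in Eq.~\eqref{eq:counter} is $2^m$, so no constant multiple of the stated bound is valid either.

\subsection{Sources of the Discrepancy}\label{sec:sources}

The coupling argument loses a factor of two in two places.
\begin{enumerate}
\item[(1)] The probability that coupled variables disagree bounds the total variation distance, which is only half of the left side of Eq.~\eqref{eq:stated}.
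\item[(2)] Chains at distinct states $x,x'$ are taken to stay apart with probability at most $\rho_t$ per step. Under any coupling of $T_t(x,\cdot)$ and $T_t(x',\cdot)$, however, this probability is at least $\frac12\|T_t(x,\cdot)-T_t(x',\cdot)\|_1$. For the kernel $K$, that is $2\rho_2$.
\end{enumerate}
The second step is inherited from Lemma 3.2 of \citet{yang2013}. That lemma would bound $\|K^m(x,\cdot)-\pi_2\|_1=2^{-m}$ by $4^{-m}$, so it fails on the same example. The underlying pitfall is known. \citet[remark after Proposition 3]{roberts2004} use a two-state chain to show that the total variation distance to stationarity need not be submultiplicative unless it is doubled.

\section{Convergence Results}\label{sec:results}

Item (2) suggests measuring the mixing of $T_t$ by comparing two starting points. Define
\[
\beta_t=\tfrac12\sup_{x,x'}\|T_t(x,\cdot)-T_t(x',\cdot)\|_1,\qquad r_t=\min\{1,2\rho_t\}.
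\]
The first quantity is the Dobrushin coefficient of $T_t$.

\begin{theorem}\label{thm:main}
Under Conditions 1 and 2, for every initial distribution $\pi_0$ and every $t\ge1$,
\[
\|\mu_t-\pi_t\|_1\le2\lambda_t\beta_t^{m_t}\le2\lambda_t r_t^{m_t}.
\]
The first inequality requires only Condition 2.
\end{theorem}

\begin{proof}
See Appendix \ref{sec:proof-main}.
\end{proof}

The proof follows a test function through the last update only. Each transition step shrinks the range of the function by a factor $\beta_t$, and the filter then errs by at most $\lambda_t$ times the range that remains. Condition 2 holds for every input to the filter, so the earlier updates never enter.

\begin{remark}
Theorem \ref{thm:main} gives $\|\mu_t-\pi_t\|_1\le2\lambda_t\to0$, so Generative Filtering does converge under the original hypotheses. Eq.~\eqref{eq:stated} would not imply this in general: $\gamma_t$ stays bounded away from zero if $\lambda_1>0$ and $\prod_{u\ge2}\epsilon_u(1-\lambda_u)>0$.
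\end{remark}

\subsection{Comparison with the Stated Bound}\label{sec:comparison}

The stated theorem can be repaired in its constants, in its hypotheses, or by assuming the mixing property that its proof uses. For the last option, recall that \citet{yang2013} define $T_t$ to be universally ergodic with rate function $\rho_t^m$ when
\begin{equation}\label{eq:universal}
\|T_t^m\circ p-\pi_t\|_1\le\rho_t^m\|p-\pi_t\|_1\quad\text{for all distributions $p$ and all $m\ge1$}.
\end{equation}
Condition 1 is named after this property but does not imply it, as the kernel $K$ shows. The next result covers all three repairs.

\begin{corollary}\label{cor:sum}
Both inequalities of Eq.~\eqref{eq:stated} hold, for every $\pi_0$ and $t\ge1$, in each of the following cases.
\begin{enumerate}
\item[(a)] Conditions 1 and 2 hold, and $\epsilon_t$ is redefined as $2r_t^{m_t}$.
\item[(b)] Conditions 1 and 2 hold with $\rho_t,\lambda_t$ in place of $2\rho_t,2\lambda_t$, and $\epsilon_t=\rho_t^{m_t}$.
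\item[(c)] Condition 2 holds, either $\beta_t\le\rho_t$ or Eq.~\eqref{eq:universal} holds, $\epsilon_t=\rho_t^{m_t}$, and the left side is the total variation distance $\frac12\|\mu_t-\pi_t\|_1$.
\end{enumerate}
In each case the left side is at most $\epsilon_t\lambda_t$, the last term of $\gamma_t$.
\end{corollary}

\begin{proof}
See Appendix \ref{sec:proof-main}.
\end{proof}

Case (c) is the statement obtained by correcting the two steps identified in Section \ref{sec:sources}. It applies under the usual minorization $T_t(x,\cdot)\ge(1-\rho_t)\nu_t$ by a probability measure $\nu_t$. Indeed, $T_t(x,\cdot)-T_t(x',\cdot)$ is then a difference of two nonnegative measures of mass $\rho_t$, so $\beta_t\le\rho_t$.

\subsection{Sharpness}\label{sec:sharp}

We next ask how large the error can be when the kernels are constrained only by the original hypotheses.

\begin{theorem}\label{thm:sharp}
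Fix sequences $\rho_t\in(0,1)$, $m_t\ge1$ and $\lambda_t\in[0,1]$ with $\lambda_t\to0$. Let
\[
q_t=\max\{\rho_t,1/2\},\qquad W_t=2\min\{\lambda_t,q_t\}\,r_t^{m_t}.
\]
Conditions 1 and 2 imply $\|\mu_t-\pi_t\|_1\le W_t$. There is a model with one binary parameter, and kernels satisfying both conditions, for which equality holds for every $\pi_0$ and every $t\ge1$.
\end{theorem}

\begin{proof}
See Appendix \ref{sec:proof-sharp}.
\end{proof}

In particular, the bound $2\lambda_tr_t^{m_t}$ of Theorem \ref{thm:main} is attained whenever $\lambda_t\le1/2$, and so at all but finitely many times. For given constants, Eq.~\eqref{eq:stated} follows from Conditions 1 and 2 exactly when $W_t\le\gamma_t$. Theorem \ref{thm:sharp} thus proves the stated bound for every choice of constants for which it is valid.

The stated bound can also fail at all times. For $\rho_t=1/4$, $\lambda_t=2^{-t}$ and $m_t=m$, the larger sum in Eq.~\eqref{eq:stated} is
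\[
4^{-m}2^{-t}\sum_{k=0}^{t-1}(2\cdot4^{-m})^k<2\cdot4^{-m}2^{-t}=2^{-m}W_t.
\]

\section{Discussion}\label{sec:discussion}

We have reduced the convergence theorem for Generative Filtering to an estimate for one update. The qualitative conclusion of \citet{taylor2023} survives, and errors from earlier updates do not accumulate. The guaranteed contraction per transition step, however, is $\min\{1,2\rho_t\}$ rather than $\rho_t$. When $\rho_t\ge1/2$, Condition 1 can hold for a kernel that never moves.

Theorems 3.2 and 3.3 of \citet{taylor2023} are algebraic comparisons of two sums and remain true as such. To read them as comparisons of error bounds, one must also correct the SMCMC bound, which we have not done here. Their calculation of the number of transition steps saved by filtering remains valid with $\beta_t$ in place of $\rho_t$, provided $0<\beta_t<1$. It needs only the estimate $\|T_t^m\circ p-\pi_t\|_1\le\beta_t^m\|p-\pi_t\|_1$, which our proof gives on taking $P_t(x,\cdot)=p$.

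Like the original theorem, our results treat the filter as a fixed Markov kernel and concern the marginal distribution of one draw. They do not describe dependence within a finite ensemble. The proof is short because Condition 2 is strong: it asks the filter to be accurate from every input. Verifying this condition for a filter that resamples a finite ensemble is a separate problem.

\appendix

\section{Theorems and Proofs}\label{sec:proofs}

\subsection{Convergence}\label{sec:proof-main}

\begin{theorem}[Theorem \ref{thm:main} restated]
Under Conditions 1 and 2, for every $\pi_0$ and $t\ge1$,
\[
\|\mu_t-\pi_t\|_1\le2\lambda_t\beta_t^{m_t}\le2\lambda_t r_t^{m_t}.
\]
The first inequality requires only Condition 2.
\end{theorem}

\begin{proof}
Write $\osc g=\sup g-\inf g$. For probability measures $p,q$ and bounded measurable $g$,
\begin{equation}\label{eq:osc}
|p(g)-q(g)|\le\tfrac12\|p-q\|_1\osc g,
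\end{equation}
because subtracting $(\sup g+\inf g)/2$ from $g$ leaves the left side unchanged and makes $|g|\le\frac12\osc g$.

Fix a measurable $f$ on $\mathcal X_t$ with $|f|\le1$. Set $f_0=f$ and $f_{k+1}(x)=\int f_k(z)\,T_t(x,\mathrm dz)$. Eq.~\eqref{eq:osc} with $p=T_t(x,\cdot)$ and $q=T_t(x',\cdot)$ gives $\osc f_{k+1}\le\beta_t\osc f_k$, so $\osc f_{m_t}\le2\beta_t^{m_t}$. Stationarity gives $\pi_t(f_{m_t})=\pi_t(f)$. Now Eq.~\eqref{eq:osc} with $p=P_t(x,\cdot)$ and $q=\pi_t$ gives, for every $x\in\mathcal X_{t-1}$,
\[
\left|\int f(z)\,Q_t(x,\mathrm dz)-\pi_t(f)\right|
=\left|\int f_{m_t}(z)\,P_t(x,\mathrm dz)-\pi_t(f_{m_t})\right|
\le2\lambda_t\beta_t^{m_t}.
\]
Averaging over $x\sim\mu_{t-1}$ and taking the supremum over $f$ proves the first inequality. For the second, $\beta_t\le1$ always, and $\beta_t\le2\rho_t$ by Condition 1 and the triangle inequality through $\pi_t$.
\end{proof}

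\begin{corollary}[Corollary \ref{cor:sum} restated]
In each of the cases (a), (b) and (c), the left side of Eq.~\eqref{eq:stated} is at most $\epsilon_t\lambda_t$, and both inequalities there hold.
\end{corollary}

\begin{proof}
Since $0\le1-\lambda_u\le1$, the sum $\gamma_t$ is at least its last term $\epsilon_t\lambda_t$ and at most the second sum. It remains to bound the left side by $\epsilon_t\lambda_t$.

Case (a) is Theorem \ref{thm:main}. Case (b) is the same theorem with constants $\rho_t/2$ and $\lambda_t/2$. In case (c), if $\beta_t\le\rho_t$, halve the first inequality of the theorem. If instead Eq.~\eqref{eq:universal} holds, apply it to $p=P_t\circ\mu_{t-1}$, which satisfies $\|p-\pi_t\|_1\le2\lambda_t$ by averaging Condition 2.
\end{proof}

\subsection{Sharpness}\label{sec:proof-sharp}

\begin{theorem}[Theorem \ref{thm:sharp} restated]
Conditions 1 and 2 imply
\[
\|\mu_t-\pi_t\|_1\le W_t=2\min\{\lambda_t,q_t\}\,r_t^{m_t},\qquad q_t=\max\{\rho_t,1/2\}.
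\]
For any admissible sequences $\rho_t,\lambda_t,m_t$, equality holds for every $\pi_0$ and $t\ge1$ in a model with one binary parameter, with kernels satisfying both conditions.
\end{theorem}

\begin{proof}
Note that $r_tq_t=\rho_t$. The proof of Theorem \ref{thm:main} does not use $\lambda_t\to0$, and it also applies with zero transition steps. By averaging Condition 1, the kernel $T_t\circ P_t$ is within $2\rho_t$ of $\pi_t$ from every input. Regard it as the filter, followed by $m_t-1$ transition steps. This gives
\[
\|\mu_t-\pi_t\|_1\le2\rho_tr_t^{m_t-1}=2q_tr_t^{m_t},
\]
which together with Theorem \ref{thm:main} proves the upper bound.

For equality, let $\theta\in\{0,1\}$ and $\pi_t=(q_t,1-q_t)$ for $t\ge1$. To realize these distributions as posteriors, take prior $\pi_1$ and an uninformative first batch. For $t\ge2$, let the $y_t$ be conditionally independent Bernoulli variables with success probability $c_t\pi_t(\{\theta\})/\pi_{t-1}(\{\theta\})$, where $c_t>0$ is small enough, and suppose each is observed to equal $1$.

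Put $\ell_t=\min\{\lambda_t,q_t\}$ and define
\[
P_t(x,\cdot)=\pi_t+\ell_t(\delta_1-\delta_0),\qquad
T_t(x,\cdot)=r_t\delta_x+(1-r_t)\pi_t.
\]
Both are Markov kernels, since $\ell_t\le q_t$ and $r_t\le1$, and $T_t$ preserves $\pi_t$. Conditions 1 and 2 hold because
\[
\|T_t(x,\cdot)-\pi_t\|_1=2r_t\bigl(1-\pi_t(\{x\})\bigr)\le2r_tq_t=2\rho_t,
\qquad
\|P_t(x,\cdot)-\pi_t\|_1=2\ell_t\le2\lambda_t.
\]
Finally, $T_t\circ p-\pi_t=r_t(p-\pi_t)$ for every distribution $p$. Hence $\mu_t-\pi_t=\ell_tr_t^{m_t}(\delta_1-\delta_0)$, which has norm $W_t$.
\end{proof}

\end{document}
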